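# Which Functional Knowledge Can Be Incorporated in Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dugas et al. (2009) built monotonicity and convexity into a neural network, and found that their architecture also forces a long list of cross-derivatives to be non-negative. We show that in high dimension this side effect cannot be avoided by any network whose gates preserve the constraints and have a bounded number of inputs. Consider any downward closed list of non-negative derivatives that treats all variables alike and differentiates none more than twice. Exactly three non-trivial lists admit a universal architecture: plain monotonicity, and the two symmetric lists of Dugas et al. Every other list fails, whatever the depth, the width and the gate functions. In particular, universality fails for non-decreasing functions that are convex in each argument, and for monotone supermodular or submodular functions. The results are unconditional.

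**Keywords:** neural networks, universal approximation, monotonicity, convexity, submodularity

## 1. Introduction

The usual way to guarantee that a network has a given shape is to assemble it from operations that preserve that shape. Training can then move the weights freely within their sign constraints. Dugas et al. (2009) applied this idea to functions satisfying

$$\frac{\partial f}{\partial x_i}\ge0\quad(i\le n),\qquad \frac{\partial^2 f}{\partial x_i^2}\ge0\quad(i\le c). \tag{1}$$

Their networks are positive sums of products of softplus and sigmoid functions. They satisfy Equation (1), but they also satisfy

$$\frac{\partial^2 f}{\partial x_i\partial x_j}\ge0,\qquad \frac{\partial^3 f}{\partial x_i^2\partial x_j}\ge0\quad(i\le c),\qquad\ldots \tag{2}$$

for distinct variables, and so on up to order $n+c$. Universality holds only within this smaller class. One may hope that more layers or better activation functions would let us keep just the constraints we believe in. This paper determines when that is possible.

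Universal architectures are known for monotone functions (Sill, 1997) and for jointly convex functions (Amos et al., 2017; Chen et al., 2019). For those classes, the known obstacles concern size (Mikulincer and Reichman, 2022; Hertrich and Loho, 2024). An additional mixed condition appears again in the universality theorem of Warin (2026) for convex-concave functions.

Obstructions valid at every depth are known for particular gates. The closest result is that of Bilmes and Bai (2017): sums and scalar concave functions cannot represent the rank function of the complete graph on four vertices. Bakaev et al. (2025) and Gammer (2026) give obstructions for restricted ReLU networks. Živný et al. (2009) give one for pairwise submodular functions combined by summation and minimization, which is a different closure operation from ours. Here the gates are arbitrary multivariate functions, which may be chosen with knowledge of the target.

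Section 2 states the classification. Section 3 proves an explicit inequality for submodular networks. The proof of the classification is completed in Appendix A.

## 2. Theory

Let $A\subset\{0,1,2\}^n$ be a set of multi-indices that contains the unit vectors $e_i$ and is downward closed.

**Definition 1** *The class $\mathcal F_A$ consists of the continuous functions on $[0,1]^n$ whose forward differences of order $\alpha$ are non-negative, for all step sizes and all nonzero $\alpha\in A$.*

For smooth functions this means $\partial^\alpha f\ge0$. We leave out the condition $f\ge0$, since adding a constant changes none of the results.

**Definition 2** *A **network of fan-in $k$** is a finite sequence of functions on $[0,1]^n$, called units, the last of which is the output. Each unit is a coordinate or has the form $g(u_1,\dots,u_{k'})$, where $k'\le k$, the $u_l$ are earlier units, and the **gate** $g$ is continuous on the product of their ranges.*

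*The gate is **sound** if $g(v_1,\dots,v_{k'})\in\mathcal F_A$ whenever each $v_l$ lies in $\mathcal F_A$, takes values in the range of $u_l$, and depends only on variables on which $u_l$ depends. The class $\hat{\mathcal N}_{A,k}$ consists of the outputs of networks of fan-in $k$ with sound gates.*

By induction, $\hat{\mathcal N}_{A,k}\subset\mathcal F_A$. Depth and width are unrestricted, and every unit may use a different gate.

The bound on fan-in does not restrict ordinary neurons. Positively weighted sums of any length are chains of sound binary gates. So are products of non-negative units, by the Leibniz rule. The same applies to maxima and log-sum-exp whenever they preserve the class. A gate may also exploit the ranges of its inputs and the variables they involve. For instance, a sigmoid may be applied to a variable in which convexity is not required.

### 2.1 Universality with Two Inputs per Gate

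The positive results are essentially known.

**Proposition 3** *The class $\hat{\mathcal N}_{A,2}$ is uniformly dense in $\mathcal F_A$ for $A=\{0,1\}^n$ and for $A=\{0,1,2\}^n$. For the constraints of Equation (1), fan-in $\max(c,2)$ suffices.*

**Proof** The first statement is the construction of Dugas et al. (2009). Interpolate $f$ on a fine grid, linearly in each variable. Up to a constant, the interpolant is a sum of products of ramps in the first case and of hinges in the second. Its coefficients are finite differences of $f$, hence non-negative.

For Equation (1), write the argument as $(x,y)$ with $x\in[0,1]^c$. Let $z$ range over a grid of mesh $\delta$ in $[0,1]^{n-c}$, and set

$$\hat f(x,y)=f(0)+\max_z\ \big(f(x,z)-f(0)\big)\prod_j\min\Big(1,\big(1+\tfrac{y_j-z_j}{\delta}\big)_+\Big).$$

All gates are sound, including the gates $f(\cdot,z)$ of fan-in $c$. The value lies between those of $f$ at the grid points just below and just above $y$. $\square$

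Thus the original option pricing problem, where $c=1$, needs no cross-derivative constraint. Section A.2 shows that the required fan-in grows without bound with $c$.

### 2.2 The Classification

A multi-index has *type* $(r,s)$ if it has $r$ entries equal to 2 and $s$ entries equal to 1.

**Definition 4** *A **specification** is a set $\Lambda$ of types, containing $(0,1)$, such that for every $n$ the set $A_n$ of multi-indices with type in $\Lambda$ is downward closed. It is **enforceable** if, for some $k$, the class $\hat{\mathcal N}_{A_n,k}$ is uniformly dense in $\mathcal F_{A_n}$ for every $n$.*

**Theorem 5** *Exactly three specifications are enforceable:*

1. *monotonicity alone, $A_n=\{0,e_1,\dots,e_n\}$;*
2. *$A_n=\{0,1\}^n$;*
3. *$A_n=\{0,1,2\}^n$.*

*For every other specification and every $k$, there exist $n$, $f\in\mathcal F_{A_n}$ and $\varepsilon>0$ such that $\sup|f-\hat f|\ge\varepsilon$ for all $\hat f\in\hat{\mathcal N}_{A_n,k}$.*

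The last two specifications are those of Dugas et al. with $c=0$ and $c=n$. In particular, an enforceable specification that includes convexity in each variable must include their entire list of cross-derivatives.

## 3. Application to Submodular Functions

A *polymatroid* is a non-decreasing submodular set function $h$ with $h(\emptyset)=0$. A function $\gamma$ on a box has *diminishing increments* if $\gamma(y+v)-\gamma(y)$ is non-increasing in $y$ for every $v\ge0$.

Fix a ground set $N$. Let $\mathcal S_k$ be the smallest class that contains the non-negative additive set functions and is closed under forming $\gamma(h_1,\dots,h_k)$. Here $\gamma$ is any non-decreasing function on $\prod_l[0,h_l(N)]$ with diminishing increments and $\gamma(0)=0$.

This operation preserves polymatroids: as a set grows, the argument of $\gamma$ increases, and the increment caused by a new element decreases. The class $\mathcal S_2$ already contains every network of positive sums and normalized non-decreasing concave activations, as studied by Bilmes and Bai (2017).

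Take $N=\{\sigma,a_1,b_1,\dots,a_m,b_m\}$, and write sets by juxtaposition.

**Theorem 6** *Every $h\in\mathcal S_k$ satisfies $B(h)\ge0$, where*

$$B(h)=(k+1)h(\sigma)-h(N)+\sum_{j=1}^m\Big[2h(\sigma a_jb_j)+h(a_j)+h(b_j)-h(\sigma a_j)-h(\sigma b_j)-h(a_jb_j)\Big].$$

**Proof** Put $v_j=h(\sigma a_jb_j)-h(\sigma)$, and let $T_j$ be the $j$th bracket. For every polymatroid, monotonicity and subadditivity give

$$T_j\ge0,\qquad T_j\ge v_j-h(\sigma). \tag{3}$$

For additive $h$ we have $B(h)=k\,h(\sigma)\ge0$.

Now let $\mathbf h=(h_1,\dots,h_k)$ consist of polymatroids satisfying the inequality. Let $p$ be the coordinatewise maximum of the $m$ vectors $\mathbf h(\sigma a_jb_j)$. Let $\lambda_l$ be the right partial derivative of $\gamma$ at $p$, with $\lambda_l=0$ if $p_l=h_l(N)$. This derivative is finite by concavity, since $p_l=0$ implies $h_l(N)=0$.

On $[0,p]$, the function $\rho(y)=\gamma(y)-\lambda\cdot y$ is non-decreasing and has diminishing increments. Hence $R(S)=\rho(\min(\mathbf h(S),p))$ is a polymatroid. We have

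$$\gamma(\mathbf h(S))=\lambda\cdot\mathbf h(S)+R(S)\quad\text{for }S\subset\{\sigma,a_j,b_j\},$$

$$\gamma(\mathbf h(N))\le\gamma(p)+\lambda\cdot(\mathbf h(N)-p)=\lambda\cdot\mathbf h(N)+R(N).$$

Therefore $B(\gamma(\mathbf h))\ge\sum_l\lambda_lB(h_l)+B(R)$, and it remains to show that $B(R)\ge0$.

Choose a set $X$ of at most $k$ indices $j$ at which the maxima defining $p$ are attained. On the union of the corresponding triples we have $\mathbf h\ge p$, so $R$ already equals $R(N)$ there. Submodularity gives $R(N)-R(\sigma)\le\sum_{j\in X}v_j$, with $v_j$ computed for $R$. By Equation (3),

$$B(R)\ge kR(\sigma)+\sum_{j\in X}(T_j-v_j)\ge0.\qquad\square$$

Let $h^*$ be the rank function of the graph made of $m$ triangles $\{\sigma,a_j,b_j\}$ sharing the edge $\sigma$. Every bracket vanishes and $h^*(N)=m+1$, so

$$B(h^*)=k-m. \tag{4}$$

Thus $k+1$ triangles defeat all gates of fan-in $k$. Moreover, if $h\in\mathcal S_k$ and $h^*\le h\le Ch^*$, then $C\ge(7m+1)/(6m+k+1)$. This ratio tends to $7/6$ as $m$ grows.

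## 4. Conclusions

Among symmetric lists in which no variable is differentiated more than twice, only monotonicity and the two lists of Dugas et al. can be enforced gate by gate without losing universality. For every other list, a universal model must use gates whose fan-in grows with the dimension, or obtain its guarantee in another way. Splines with jointly constrained coefficients, optimization layers and verification after training are such alternatives, and Theorem 5 does not exclude them. Lists with three or more differentiations in one variable, and general asymmetric lists, are not classified here.

## Appendix A. Proof of the Classification Theorem

### A.1 Outline of the Proof

Proposition 3 shows that the three listed specifications are enforceable. Any other $\Lambda$ falls in one of three cases.

- It omits $(0,2)$. Then it describes the non-decreasing functions that are convex in each variable (Section A.2).
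- It contains $(0,2)$, and for some $(r,s)\in\Lambda$ it omits $(r,s+1)$ (Section A.3).
- It consists of all types $(r',s)$ with $r'\le r$, for some finite $r\ge1$ (Section A.4).

In each case we separate a target from all networks on a finite grid. A grid is a set $\prod_i\{0,\dots,L_i\}$, placed in the cube with equal spacing along each axis. Write $\Delta^\alpha$ for differences with unit steps. A grid function is *valid* if $\Delta^\alpha f\ge0$ wherever it is defined, for all nonzero $\alpha\in A_n$. We use three facts.

1. **Valid functions extend.** Interpolation, linear in each variable, extends a valid function to a member of $\mathcal F_{A_n}$ with the same minimum, maximum and variables. Indeed, in one variable, a difference of order $j\le2$ of the interpolant is a non-negative combination of grid differences of order $j$. This property passes to tensor products. So targets need only be defined on a grid, and soundness applies to valid inputs on any grid.
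2. **Newton's formula.** We have $u(x)=\sum_\beta\Delta^\beta u(0)\binom x\beta$, where $\binom x\beta=\prod_i\binom{x_i}{\beta_i}$. Any such sum with non-negative coefficients for $\beta\ne0$ is valid.
3. **Products.** Products of non-negative valid functions are valid.

Constant inputs are absorbed into their gates.

### A.2 Convexity without Cross-Derivatives

Let $n>4^k$, and relabel the three-level grid as $\{-1,0,1\}^n$. If $x$ has $q$ entries equal to 1, set

$$f(x)=\begin{cases}4&\text{if }q\ge2,\\ 2^q&\text{if }q\le1\text{ and no entry equals }-1,\\ 0&\text{otherwise.}\end{cases}$$

Along any axis the values are $(4,4,4)$, $(0,2,4)$, $(0,0,4)$, $(0,1,2)$ or $(0,0,0)$, so $f$ is valid.

For a unit $u$, define its *deficit* $d(x)=u(\mathbf 1)-u(x)$. We shall find $\theta\in[1,4/3)$, depending only on $n$ and $k$, such that every unit satisfies

$$\operatorname*{avg}_{i\ne j}\ d(e_i-e_j)\le\theta\,d(0). \tag{5}$$

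The target violates this closed condition, since its two sides are $4$ and $3\theta$. Coordinates satisfy it, so we must show that sound gates preserve it.

**Normalizing a gate.** Deficits are non-negative, non-increasing and concave along each axis. An input with $d(0)=0$ therefore has zero deficit at all points in Equation (5), and we freeze it at its top value. Scale the other inputs so that $d(0)=1$.

Collect the input deficits in vectors, writing $\mathbf 1-c_i$ for their values at $e_i$ and $D_{ij}$ for their values at $e_i-e_j$. Let $P_i$ be the set of inputs that depend on $x_i$. Every input belongs to some $P_i$. Monotonicity and concavity give

$$\begin{gathered}0\le c_i\le\mathbf 1,\qquad 0\le D_{ij}\le\min\big(2(\mathbf 1-c_i),\ \mathbf 1+c_j\big),\\ c_j=0\ \text{ and }\ D_{ij}=\mathbf 1-c_i\quad\text{outside }P_j.\end{gathered} \tag{6}$$

The output deficit is a function $\gamma$ of the input deficits. Call a function *admissible* if it is non-negative, non-decreasing, and concave on every segment whose direction is non-negative and supported in some $P_i$. Soundness, applied to inputs that are affine in $x_i$, shows that $\gamma$ is admissible.

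Extend $\gamma$ to the non-negative orthant by clipping each argument at its largest value. It stays admissible, because clipping is concave and preserves order.

Call an input *extremal* if its entry in every $D_{ij}$ equals $4/3$. By Equation (6), its entry in every $c_i$ is then $1/3$, so it belongs to every $P_i$.

**Lemma 7** *Consider data satisfying Equation (6), with at most $k$ inputs, none of them extremal. If $\gamma$ is admissible and $\gamma(D_{ij})\ge1$ for all $i\ne j$, then $\gamma(\mathbf 1)>3/4$.*

**Proof** We use induction on the number of inputs. With no input, $\gamma$ is a constant at least 1. In general, suppose that $\gamma(\mathbf 1)\le3/4$.

For each variable $i$ and each input, record whether the input lies in $P_i$ and, if so, whether its entry in $c_i$ is below, equal to or above $1/3$. Since $n>4^k$, two variables have the same record. Call them 1 and 2, and put $P=P_1=P_2$. We claim:

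$(*)$ If $D_{ij}\le4/3$ on $P$ and $D_{ij}\le1$ outside $P$, then all these inequalities are equalities.

To see this, multiply the entries of $D_{ij}$ in $P$ by $3/4$, obtaining $z\le\mathbf 1$. Concavity and non-negativity give $\gamma(z)\ge3/4\ge\gamma(\mathbf 1)$. Suppose $z_l<1$. On the line through $\mathbf 1$ parallel to axis $l$, the function $\gamma$ is then constant between $z_l$ and 1. Being concave and non-decreasing, it stays constant beyond 1.

Now freeze input $l$ at the value 2. This leaves $\gamma(\mathbf 1)$ unchanged and decreases no $\gamma(D_{i'j'})$, since $D_{i'j'}\le2$. That contradicts the induction hypothesis and proves $(*)$.

We apply $(*)$ four times, using Equation (6) each time.

1. It applies to $D_{12}$ because the two records agree. It gives $c_1=1/3$ on $P$.
2. It then applies to every $D_{i1}$. It gives $c_i\le1/3$ on $P$ and $c_i=0$ outside $P$.
3. It then applies to every $D_{1i}$. It gives $c_i=1/3$ on $P$.
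4. It finally applies to every $D_{ij}$. It shows that all inputs in $P$ are extremal.

So $P$ is empty and $D_{ij}=\mathbf 1$. Then $\gamma(\mathbf 1)\ge1$, a contradiction. $\square$

Lemma 7 alone would allow a deep network to approach the target in small steps. The next lemma rules this out, because the same $\theta$ appears in its hypothesis and its conclusion. The proof merges points along permitted directions, as in the theory of bi-martingales (Aumann and Hart, 1986). The idea that convexity along a cone acts like full convexity near an interior ray is due to Kirchheim and Kristensen (2016).

**Lemma 8** *There is $\theta\in[1,4/3)$ such that, for all data satisfying Equation (6) with at most $k$ inputs and all admissible $\gamma$,*

$$\operatorname{avg}D_{ij}\le\theta\mathbf 1\quad\Longrightarrow\quad\operatorname{avg}\gamma(D_{ij})\le\theta\,\gamma(\mathbf 1).$$

**Proof** Otherwise, take a sequence of counterexamples with $\theta\to4/3$. Pass to a subsequence on which the set of inputs and the sets $P_i$ are fixed and the data converge.

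Split each argument as $(v,y)$, where $y$ comprises the inputs that are extremal in the limit, and write $D_{ij}=(v_{ij},y_{ij})$. Let $\rho$ be the ratio of the smallest to the largest entry among all the $y_{ij}$, or 1 if there are none. Then $\rho\to1$.

Let $\pi$ be a vector of non-negative weights on ordered pairs, with total mass $|\pi|$. Call it *feasible at $v$* if

$$\sum\pi_{ij}\gamma(D_{ij})\le\gamma\Big(v,\sum\pi_{ij}y_{ij}\Big).$$

The inputs in $y$ belong to every $P_i$, so admissibility gives two rules.

(a) The unit mass $\delta_{ij}$ is feasible at $v_{ij}$, and zero is feasible everywhere. Feasibility persists if $v$ is raised or $\pi$ is multiplied by a number in $[0,1]$.

(b) Suppose that $\pi^\pm$ is feasible at $v^\pm$, that $v^+-v^-$ is non-negative and supported in some $P_i$, and that $|\pi^-|\le\rho|\pi^+|$. Then every convex combination of the $\pi^\pm$ is feasible at the same combination of the $v^\pm$. Indeed, the mass condition ensures $\sum\pi^-_{ij}y_{ij}\le\sum\pi^+_{ij}y_{ij}$.

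*Step 1: a feasible mass above $3/4$.* For each counterexample, consider the supremum of the masses $|\pi|\le1$ feasible at $v$. By (a) and (b), it is non-decreasing in $v$ and satisfies the required concavity inequalities up to a factor $\rho$. Its lower limit $M(v)$ along the sequence is therefore admissible. So is $M^+(v)=\inf_{\eta>0}M(v+\eta\mathbf 1)$.

The function $M^+$ equals 1 at the limit of each $v_{ij}$, so Lemma 7 gives $M^+(\mathbf 1)>3/4$. Concavity along each axis gives $M((1+\eta)\mathbf 1)\le(1+\eta)^kM(\mathbf 1)$, whence $M(\mathbf 1)>3/4$. Thus, for a fixed $\tau>0$, every sufficiently late counterexample has a $\pi^*$ feasible at $\mathbf 1$ with $3/4+\tau\le|\pi^*|\le1$.

*Step 2: a basis of feasible weights.* Start from the $v$-part of $\mathbf 1-c_i$, and either double its entries in $P_j$ or set them to zero. By Equation (6), the doubled point dominates $v_{ij}$. By (b), $\frac12\delta_{ij}$ is feasible at the $v$-part of $\mathbf 1-c_i$. Also, $\delta_{ji}$ is feasible at the $v$-part of $\mathbf 1+c_i$. Once $\rho\ge1/2$, it follows that

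$$\omega_{ij}=\tfrac14\delta_{ij}+\tfrac12\delta_{ji}$$

is feasible at $\mathbf 1$.

The $\omega_{ij}$ form a basis of the space of weights, and the uniform probability vector $\bar\pi$ has positive coordinates in this basis. Hence, for some $\eta>0$ depending only on $n$,

$$\bar\pi=\eta\pi^*+\sum t_{ij}\omega_{ij},\qquad t_{ij}\ge0.$$

Comparing masses, the sum of the coefficients is

$$\Theta=\eta+\tfrac43(1-\eta|\pi^*|)\le\tfrac43(1-\eta\tau).$$

*Step 3: mixing.* Suppose $\pi^-$ and $\pi^+$ are feasible at $\mathbf 1$, labelled so that $|\pi^-|\le|\pi^+|$. Then $\rho\,(t\pi^-+(1-t)\pi^+)$ is feasible there for every $t\in[0,1]$. To see this, apply (b) to $\rho\pi^-$ and $\pi^+$ with weights proportional to $t/\rho$ and $1-t$, and then scale down by (a).

By iteration, $\rho^{n^2}\bar\pi/\Theta$ is feasible at $\mathbf 1$. Late in the sequence, $\rho^{n^2}/\Theta\ge1/\theta$, so $\bar\pi/\theta$ is feasible too. Therefore

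$$\operatorname{avg}\gamma(D_{ij})/\theta\le\gamma\big(\mathbf 1,\operatorname{avg}y_{ij}/\theta\big)\le\gamma(\mathbf 1,\mathbf 1).$$

This contradicts the choice of the counterexample. $\square$

Lemma 8 proves Equation (5) by induction over the network.

### A.3 Lists in Which Cross-Differentiation Stops

We reduce this case to Theorem 6. Choose $(r,s)\in\Lambda$ with $(r,s+1)\notin\Lambda$ and $r$ minimal. Let $\mu$ be a multi-index without zero entries, of type $(0,s-2)$ if $r=0$ and of type $(r-1,s)$ otherwise. It may be empty. Set $K=k\prod_i(\mu_i+1)$ and $m=K+1$.

The variables are $(t,\xi)$, with $t\in\prod_i\{0,\dots,\mu_i\}$ and $\xi$ as follows. Only differences $\alpha$ that fit in the grid of $\xi$ matter.

- If $r=0$, then $\xi$ consists of binary variables $\sigma,a_j,b_j$ for $j\le m$, and we put $x_j=a_j+b_j$. Here $(\mu,\alpha)\in A_n$ exactly when $|\alpha|\le2$.
- If $r\ge1$, then $\xi$ consists of a binary $\sigma$ and of $x_1,\dots,x_m\in\{0,1,2\}$. By the choice of $(r,s)$, we have $(\mu,\alpha)\in A_n$ exactly when $\alpha\in\{0,1\}^{m+1}$ or $\alpha$ is a pure second difference in some $x_j$.

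Define

$$F(\xi)=\sum_j(x_j-1)_++\sigma\prod_j\min(x_j,1).$$

Its second difference in $x_j$, or its mixed difference in $a_j,b_j$, equals $1-\sigma\prod_{i\ne j}\min(x_i,1)\ge0$. The other differences just listed are non-negative term by term. For large $L$, the target

$$f(t,\xi)=\binom t\mu F(\xi)+L\sum_{\beta\le\mu,\ \beta\ne\mu}\ \sum_\alpha\binom t\beta\binom\xi\alpha$$

is valid. Indeed, $\Delta_t^\mu f=F$, and the second term contributes at least $L$ to every difference of lower order in $t$.

For a unit $u$ and $\beta\le\mu$, put $u^\beta(\xi)=\Delta_t^\beta u(0,\xi)$. This function is non-decreasing, has non-negative second differences, and is non-negative if $\beta\ne0$. In both cases, regard it as a function of $\sigma,a_j,b_j$ through $x_j=a_j+b_j$, and define

$$h_u^\beta(S)=u^\beta(\mathbf 1)-u^\beta(\mathbf 1-\mathbf 1_S).$$

For the target, $h_f^\mu$ is the rank function $h^*$. By Theorem 6 and Equation (4), with $K$ in place of $k$, it suffices to show that $h_u^\beta\in\mathcal S_K$ for every unit. This is clear for coordinates.

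Let $u=g(u_1,\dots,u_{k'})$. By Newton's formula, $u^\beta$ is obtained from the at most $K$ functions $u_l^{\beta'}$ through the gate

$$g^\beta(y)=\Delta_t^\beta\,g\Big(\Big(\sum_{\beta'\le\mu}\binom t{\beta'}y_{l,\beta'}\Big)_l\Big)\Big|_{t=0}.$$

Let $y$ range over the box between the smallest and largest values of these functions. The arguments of $g$ then stay in its domain, because each $u_l^{\beta'}$ is smallest at the bottom corner of the grid and largest at the top corner.

Let $v,v'\ge0$ be supported on inputs that depend on $\xi_i$ and on $\xi_j$ respectively, where $i\ne j$. Substitute $y+\xi_iv+\xi_jv'$ for $y$, with $\xi_i,\xi_j\in\{0,1\}$. The resulting inputs of $g$ are valid and involve only permitted variables. Soundness gives

$$\Delta_vg^\beta\ge0,\qquad\Delta_v\Delta_{v'}g^\beta\ge0$$

throughout the box, where $\Delta_v$ is the difference with step $v$. When $r\ge1$, the same argument on three levels gives $\Delta_v^2g^\beta\ge0$.

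So $g^\beta$ has non-negative second differences in every pair of arguments, equal or not, except possibly when both depend on the same single variable. To remove this exception, replace all inputs that depend only on $\xi_i$ by the one input $\xi_i$, and interpolate the gate linearly between its levels. Do this for each such $i$.

The number of inputs does not increase, and mixed differences remain non-negative. The new gate is also convex in $\xi_i$. This is trivial for two levels. For three levels it follows from $\Delta_v^2g^\beta\ge0$, monotonicity, and the convexity of the replaced inputs.

Call the new gate $\tilde g$, and let $Y$ be the top corner of its box. The function $\gamma(y)=\tilde g(Y)-\tilde g(Y-y)$ is non-decreasing, has diminishing increments and vanishes at zero. It produces $h_u^\beta$ from additive functions and the $h_{u_l}^{\beta'}$. This completes the induction.

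### A.4 Lists with at Most $r$ Twice-Differentiated Variables

Take $n>k(k+2)+r$ and the grid $\{0,1,2,3\}^n$, with top corner $\mathbf 3$. Let $\mathcal K$ be the cone of non-negative valid functions. With $p_i=(x_i-1)_+$ and $w_i=\min(x_i,1)$, the target is

$$F=r\prod_ip_i+\sum_iw_i\prod_{j\ne i}p_j.$$

*Step 1: $F$ spans an extreme ray of $\mathcal K$.* Note that $\Delta^2w_i=-\Delta^2p_i$. If $S=\{i:\alpha_i=2\}$ has at most $r$ elements, then

$$\Delta^\alpha F=(r-|S|)\prod_i\Delta^{\alpha_i}p_i+\sum_{i\notin S}\Delta^{\alpha_i}w_i\prod_{j\ne i}\Delta^{\alpha_j}p_j\ge0.$$

Hence $F\in\mathcal K$.

Suppose that $H$ and $F-H$ lie in $\mathcal K$. Every constraint that is tight for $F$ is tight for $H$. So $H$ vanishes when some $x_i=0$ and is affine in each variable on $\{1,2,3\}$. It is therefore a linear combination of the products $\prod_{i\in S}w_i\prod_{i\notin S}p_i$. It also vanishes when two coordinates equal 1, which eliminates all terms with $|S|\ge2$ by downward induction on $|S|$.

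Call the remaining coefficients $c_0$, for $S=\emptyset$, and $c_i$, for $S=\{i\}$. For $|S|=r$, take second differences at level 0 on $S$ and first differences at level 1 elsewhere. Tightness gives $c_0=\sum_{i\in S}c_i$. Since $n>r$, all the $c_i$ with $i\ge1$ are equal, and $H$ is a multiple of $F$.

*Step 2: $F$ is not a product of two nonconstant members of $\mathcal K$.* Suppose $F=PQ$. Index values by $x_i=1,2,3$, with the other coordinates equal to 3. Then

$$0=\Delta^2(PQ)=P_2\Delta^2Q+Q_2\Delta^2P+(P_3-P_2)(Q_3-Q_2)+(P_2-P_1)(Q_2-Q_1).$$

All terms are non-negative, so one factor has zero increment in $x_i$ at the top corner. Increments are largest there, so that factor does not depend on $x_i$.

Thus $P$ and $Q$ involve disjoint variables. Choose $i$ from the first set and $j$ from the second. Then

$$F(\mathbf 3-2e_i)\,F(\mathbf 3-2e_j)=F(\mathbf 3)\,F(\mathbf 3-2e_i-2e_j).$$

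The left side is positive and the right side is zero, a contradiction.

*Step 3: removing the linear part of a gate.* Fix a gate and start with $W=\emptyset$. As long as some input depends on between 1 and $k+1$ variables outside $W$, add those variables to $W$. At the end $|W|<n$, and each input either depends only on $W$ or depends on at least $k+2$ variables outside $W$.

Substitute the inputs of the first kind into the gate. Normalize the others so that $u_l(0)=0$ and $u_l(\mathbf 3)=1$. The output becomes $G(x_W,u(x))$, where $G(x_W,y)$ has the following property.

$(**)$ The function $G(\cdot,y)$ is valid. Every difference of $G$ in the coordinates of $y$, of order between 1 and $k+2$ and with arbitrary positive steps, is a non-negative valid function of $x_W$.

To verify this, assign to each differencing step its own variable outside $W$ on which the corresponding input depends. Apply soundness to inputs that are affine in these variables. The claim follows because $\Lambda$ is closed under adding a first difference in a new variable.

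Let $\lambda_l\ge0$ be the right derivative of $G$ in $y_l$ at $(0,0)$. By $(**)$, all slopes in $y_l$ are at least $\lambda_l$. We claim that the *remainder*

$$H=G(x_W,u)-G(0,0)-\sum_l\lambda_lu_l$$

lies in $\mathcal K$.

Fix a nonzero $\alpha\in A_n$ and restrict to the subgrid between $x$ and $x+\alpha$. Lower each $u_l$ at $x+\alpha$ by $\Delta^\alpha u_l(x)$. This deletes the last term of its Newton expansion. The new inputs are therefore valid, stay in range and involve no new variable, so their output has a non-negative difference of order $\alpha$.

Restoring the lowered values raises this difference by at least $\sum_l\lambda_l\Delta^\alpha u_l(x)$. Hence $\Delta^\alpha H(x)\ge0$. Since $H(0)=0$, the claim follows.

Count the coordinates as remainders with $|W|=1$. By induction, every unit, less its value at 0, is a non-negative combination of remainders.

Suppose now that networks approximate $F$ arbitrarily well. The slice $\{H\in\mathcal K:H(\mathbf 3)=F(\mathbf 3)\}$ is compact and convex. By Step 1, $F$ is an extreme point of it. By Carathéodory's theorem, $F$ is then a limit of individual rescaled remainders.

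Write each of them as $H=G(x_W,u)$, with the linear part already subtracted from $G$. Property $(**)$ still holds, and now $G$ and its right derivatives in $y$ vanish at $(0,0)$. Pass to a subsequence with fixed $W$ and a fixed number of inputs.

*Step 4: these gates are nearly affine in each input.* Let

$$\varepsilon=\max_i\big[H(\mathbf 3)-2H(\mathbf 3-e_i)+H(\mathbf 3-2e_i)\big].$$

Since $H\to F$, we have $\varepsilon\to0$. Fix $l$. Let $\psi$ be $G$ as a function of $y_l$, with all other arguments at their largest values.

Increments of $u_l$ are largest at the top corner, so some variable $i$ has $d=u_l(\mathbf 3)-u_l(\mathbf 3-e_i)\ge1/(3n)$. Let $d'\le d$ be the preceding increment along the same line.

Compare the gains in $G$ as $x_i$ passes from 1 to 2 and from 2 to 3. In the first passage move $y_l$ first, and in the second move it last. By $(**)$, the other arguments gain at least as much in the second passage, because their move starts higher and is no shorter. The move of $y_l$ in the first passage gains at most $\psi(1-d)-\psi(1-d-d')\le d\,\psi'(1-d)$. Hence

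$$\varepsilon\ge\psi(1)-\psi(1-d)-d\,\psi'(1-d)=d^2\int_0^1(1-z)\,\psi''(1-d+zd)\,dz.$$

The third differences of $\psi$ are non-negative, so $\psi'$ is convex and $\psi''$ is non-decreasing where defined. It follows that

$$\psi(1)-\psi(0)-\psi'(0)=\int_0^1(1-z)\,\psi''(z)\,dz\le9n^2\varepsilon. \tag{7}$$

The left side is a limit of sums of second differences in $y_l$. By $(**)$, it can only decrease when the other arguments are lowered. So Equation (7) holds for all values of those arguments. In particular, $G$ is everywhere within $9n^2\varepsilon$ of its chord in $y_l$.

*Step 5: contradiction.* Interpolate $G$ linearly in each $y_l$ between 0 and 1. This gives

$$\Big|H-\sum_JC_J(x_W)\prod_{l\in J}u_l\Big|\le9kn^2\varepsilon,$$

where $J$ ranges over sets of inputs and $C_J$ is the corresponding unit-step difference of $G$ at $y=0$.

Each $C_J$ lies in $\mathcal K$ by $(**)$. These functions are bounded, since their values at the top corner sum to $H(\mathbf 3)$. Equation (7), taken at the bottom corner, gives $C_{\{l\}}(0)\le9n^2\varepsilon$.

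Passing to a further subsequence, we obtain

$$F=\sum_JC_J\prod_{l\in J}u_l,$$

with all factors in $\mathcal K$, every $u_l$ nonconstant, and $C_{\{l\}}(0)=0$. By Step 1, some term is a positive multiple of $F$. It is not the term with $J=\emptyset$, which depends only on $x_W$. Every other nonzero term is a product of two nonconstant members of $\mathcal K$, which contradicts Step 2. This completes the proof of Theorem 5. $\square$
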